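\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\hI}{\hat I}
\newcommand{\hK}{\hat K}
\newcommand{\ep}{\varepsilon}
\newcommand{\ol}{\overline}

\begin{document}

\title[Conditions for the duality of semidefinite programming]
{Necessary and sufficient conditions for the duality of semidefinite
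programming for polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the feasible systems of polynomial constraints whose semidefinite
programming relaxations of large even order have, for every objective
function, no duality gap and an attained dual value. The condition is a
pointwise constraint qualification along a projective variety. Neither
compactness nor reality of the ideal is assumed. When no inequality
constraint vanishes on a component of that variety, we also characterize the
absence of a gap alone, which can depend periodically on the order. Finally,
given a bound on the norm of one feasible point, we rewrite any problem with
two more variables so that all its moment relaxations are strictly feasible
and the limit of the lower bounds is unchanged.
\end{abstract}

\maketitle

\section{Introduction}

A Polynomial Optimization Problem (POP) has the form
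\begin{align}
 \text{minimize } & f(x)\nonumber\\
 \text{subject to } & g_i(x)\geq0,\ i=1,\ldots,\ell;\label{pop}\\
 & h_j(x)=0,\ j=1,\ldots,m,\nonumber
\end{align}
with data in $\R[x]=\R[x_1,\ldots,x_n]$. We assume throughout that the
$g_i,h_j$ are nonzero and that the feasible region $K$ is nonempty. Put
$g_0=1$ and $I=\langle h_1,\ldots,h_m\rangle$. We write $\cI(\cdot)$ for
vanishing ideals and $\cV(\cdot)$ for real zero sets.

Inside the space $\R[x]_k$ of polynomials of degree at most $k$, let $M_k$ be
the cone of all $\sum_{i=0}^{\ell}\sigma_ig_i+\sum_jr_jh_j$ in which the
$\sigma_i$ are sums of squares and each summand has degree at most $k$. Let
$M=\bigcup_kM_k$. Lasserre's SemiDefinite Programming (SDP) relaxations
\cite{Las} of order $k$ are
\begin{align*}
(\cP_k)\qquad f_k^*&=\inf\{L(f)\mid L\colon\R[x]_k\to\R\text{ linear},\
 L(1)=1,\ L\geq0\text{ on }M_k\},\\
(\cD_k)\qquad q_k^*&=\sup\{q\in\R\mid f-q\in M_k\}.
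\end{align*}
We call the order $k$ \emph{gap-free} if $f_k^*=q_k^*$ for every
$f\in\R[x]_k$. We call it \emph{perfect} if, in addition, $(\cD_k)$ has an
optimal solution whenever it is feasible.

The known sufficient conditions are of two kinds. Those of the first kind
give perfect orders. They begin with the case where $K$ has an interior point
\cite{Las,Schw} and with the condition $\cI(K)\subset M$ of Marshall
\cite{Mar03}, who works modulo $\cI(K)$. Sekiguchi, Takenawa and Waki
\cite{STW} use the condition $\cI(K)=I$. They translate it into an equality of
dimensions and enforce it by cylindrical algebraic decomposition. Their
duality argument needs $I\cap\R[x]_k\subset M_k$, which holds when the $h_j$
form a graded basis of $I$; Example~\ref{cubic} shows that some such proviso is
necessary. Baldi and Mourrain \cite{BM} allow any radical support $M\cap-M$,
with a graded basis of it among the equalities. Halaseh, Magron and Skomra
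\cite{HMS} obtain attainment for generalized moment problems from a
Gr\"obner basis of a real ideal. Conditions of the second kind give gap-free
orders for compact $K$. Josz and Henrion \cite{JH} assume a ball constraint,
and Henrion, Ibrahim and Magron \cite{HIM} assume that $1$ is an interior point
of $M_k$. None of these conditions is necessary. Pataki \cite{Pat} has an exact
criterion for a single SDP, in terms of its matrices, which would have to be
checked anew at each order.

Our aim is to find conditions on the constraints that are both necessary and
sufficient. As usual for Lasserre's hierarchy, we take $k$ even. We show that
either all large even orders are perfect or only finitely many are, and that a
pointwise condition decides between the two cases (Theorem~\ref{main}). This
holds for every feasible POP. We then give a condition for large even orders to
be gap-free which contains both kinds of conditions above. It is also necessary
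if no inequality vanishes on a component of the relevant variety, in particular
if all constraints are equalities (Theorem~\ref{gap}). Lastly, we show that all
orders can be made perfect by an explicit reformulation, without computing any
ideal (Theorem~\ref{modify}).

Section 2 contains the two criteria, some examples, and the facts from
convexity that we need. The criteria are proved in Section 3. Section 4 gives a
decision algorithm and the reformulation.

\section{Duality}

Let $A=\R[x_0,x_1,\ldots,x_n]$, let $A_k$ be the space of forms of degree $k$
(zero for $k<0$), and put $P_k=P\cap A_k$ for a homogeneous ideal $P$. Let
$H_j$ be the homogenization of $h_j$. Let $G_i$ be the homogenization of $g_i$
to the even degree $2\lceil\deg g_i/2\rceil$, so that $G_0=1$. We set
\[
 \hI=\langle H_1,\ldots,H_m\rangle,\qquad
 \hK=\{p\in\R^{n+1}\mid G_i(p)\geq0,\ H_j(p)=0\text{ for all }i,j\}.
\]
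For even $k$ we identify $\R[x]_k$ with $A_k$ by homogenization. The constant
$1$ becomes $x_0^k$, and
\[
 M_k=\Bigl\{\sum_{i,\alpha}G_ia_{i\alpha}^2\Bigm| a_{i\alpha}\in A_{e_i}\Bigr\}
 +\hI_k,\qquad e_i=\frac{k-\deg G_i}{2}.
\]
Let $\cV_\C(P)$ be the set of \emph{nonzero} zeros of $P$ in $\C^{n+1}$. For
$p\in\C^{n+1}$, let $\fm_p\subset A$ be the maximal ideal of polynomials
vanishing at $p$.

A homogeneous prime $\fp\supset\hI$ other than $\langle x_0,\ldots,x_n\rangle$
is called \emph{admissible} if a sum $\sum G_ia_{i\alpha}^2$ of forms of equal
degree belongs to $\fp$ only when each of its terms does. An \emph{admissible
ideal} is an intersection of a nonempty finite family of admissible primes.

For an admissible ideal $P$, let $C(P)$ consist of the $\pm H_j$ and of all
$G_ia^2$, where $a$ is a form with $G_ia\in P$. Consider the vector space
$N_p=P/\fm_pP$ over $A/\fm_p$. At a nonsingular point $p$ this is the conormal
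space, and the class of $u\in P$ is its gradient. We call $P$
\emph{qualified} if
\begin{itemize}
\item[(Q1)] the image of $C(P)$ spans $N_p$ for every $p\in\cV_\C(P)$;
\item[(Q2)] the image of $C(P)$ generates $N_p$ as a convex cone for every real
$p\in\cV_\C(P)$.
\end{itemize}

Let $J$ be the ideal generated by the spaces $M_k\cap-M_k$ with $k$ even. Every
form of even degree is a linear combination of squares, so $J_k=M_k\cap-M_k$
for even $k$. We say that the inequalities are of \emph{product type} if
$g_0,\ldots,g_\ell$ are the products of all subfamilies of some finite family
of polynomials, as in relaxations based on preorderings.

\begin{theorem}\label{main}
For POP \eqref{pop}, the following are equivalent.
\begin{enumerate}
\item Every sufficiently large even order is perfect;
\item Infinitely many even orders are perfect;
\item Some admissible ideal $P\subset\cI(\hK)$ is qualified.
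\end{enumerate}
An ideal as in {\rm(3)} must equal $\sqrt J$. The ideals
$\sqrt J\subset\cI(\hK)$ are always admissible. They coincide if $\ell\leq2$ or
the inequalities are of product type, and then {\rm(3)} says that $\cI(\hK)$ is
qualified.
\end{theorem}

We prove this in Section 3. If $\cI(K)=I$ and the $h_j$ form a graded basis,
then $\cI(\hK)=\hI$, which is trivially qualified because $C(\hI)$ contains the
$\pm H_j$. In the nonsingular case the qualification is a condition on
gradients.

\begin{corollary}\label{jacobian}
Suppose that $P=\cI(\hK)$ is prime and that $\cV_\C(P)$ is nonsingular. Put
$\Lambda=\{i\mid G_i\in P\}$. All large even orders are perfect if
\begin{itemize}
\item[(a)] at every $p\in\cV_\C(P)$, the vectors $\nabla H_j(p)$ and
$\nabla G_i(p)$, $i\in\Lambda$, have rank $n+1-\dim P$;
\item[(b)] at every real $p\in\cV_\C(P)$, there is a relation
$\sum_{i\in\Lambda}\lambda_i\nabla G_i(p)+\sum_j\mu_j\nabla H_j(p)=0$ with all
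$\lambda_i>0$.
\end{itemize}
The converse holds if $\ell\leq2$ or the inequalities are of product type.
\end{corollary}

\begin{proof}
The gradient identifies $N_p$ with a space of dimension $n+1-\dim P$. If
$i\notin\Lambda$ and $G_ia\in P$, then $a\in P$ and $\nabla(G_ia^2)(p)=0$. If
$i\in\Lambda$, then $a$ is arbitrary and $\nabla(G_ia^2)(p)=a(p)^2\nabla G_i(p)$.
Thus (Q1) is (a). Finitely many vectors generate their span as a convex cone
exactly when they satisfy a relation with positive coefficients. Hence, given
(a), condition (Q2) is (b).
\end{proof}

\begin{example}
Let $n=2$, $m=0$, $g_1=1-x_1^2-x_2^2$ and $g_2=(cx_1^2-1)g_1$ with $0<c\leq1$.
Then $K$ is the unit circle, so $I\neq\cI(K)$. We have
$\cI(\hK)=\langle G_1\rangle$, and $\nabla G_2=(cx_1^2-x_0^2)\nabla G_1$ on its
zero set. Therefore all large even orders are perfect if $c<1$, and only
finitely many are perfect if $c=1$.
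\end{example}

To treat the gap alone, we introduce the space of bounded forms and the locus
where $J$ is not radical:
\[
 B_k=\{b\in A_k\mid \lambda x_0^k\pm b\in M_k\text{ for some }\lambda>0\},
 \qquad Z=\cV_\C(J:\sqrt J).
\]

\begin{theorem}\label{gap}
Let $P=\sqrt J$.
\begin{enumerate}
\item Every sufficiently large even $k$ for which $B_k$ has no common zero in
$Z$ is gap-free.
\item Suppose that no $G_i$ belongs to a minimal prime of $P$, as is the case
when $\ell=0$. Then $Z=\cV_\C(P+(\hI:P))$, and a sufficiently large even $k$ is
gap-free if and only if $B_k$ has no common zero in $Z$. Moreover, the set of
gap-free even orders is eventually periodic.
\end{enumerate}
\end{theorem}

Since $x_0^k\in B_k$, only the points of $Z$ with $x_0=0$ matter. A radical
support with a graded basis gives $Z=\emptyset$, while the hypotheses of
\cite{JH,HIM} give $B_k=A_k$. The next two examples lie between these extremes.

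\begin{example}\label{cubic}
Let $K$ be the twisted cubic in $\R^3$, with $\ell=0$ and $h_1=x_2-x_1^2$. Put
$U=x_0x_3-x_1x_2$. It is classical that $P=\langle H_1,U\rangle$ is the
vanishing ideal of the union of the projective cubic and the line $x_0=x_1=0$.

(i) If $h_2=x_3-x_1x_2$, then $\hI=P=\cI(\hK)$. All large even orders are
perfect, although $h_1,h_2$ is not a graded basis.

(ii) If $h_2=x_3-x_1^3$, then $I=\cI(K)$ and $P=\cI(\hK)$ as before, but
$\hI=\langle H_1,x_0U\rangle$. At $p=(0,0,0,1)$ the gradients of $H_1,H_2$
vanish and that of $U$ does not, so $p\in Z$. Every element of $B_k$ vanishes
at $p$, because $p\in\hK$ and $x_0(p)=0$. Hence no large even order is gap-free.

This can be checked directly for even $k\geq8$ and $f=(x_3-x_1x_2)x_3^{k-2}$.
We have $x_0U,x_1^2U\in\hI$, so $U^3\in\hI$, and every feasible $L$ satisfies
$L(U^4x_3^{k-8})=0$. The Cauchy--Schwarz inequality gives $L(U^2x_3^{k-4})=0$ and
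then $L(Ux_3^{k-2})=0$. Thus $f_k^*=0$. If $f-q\in M_k$, then setting
$x_1=x_2=0$ produces a sum of squares of odd degree $k-1$. Thus
$q_k^*=-\infty$. In particular, Proposition~2.1 in the arXiv version of
\cite{STW} does not hold for arbitrary generators of $I$.
\end{example}

\begin{example}
Let $e\geq2$ and $b=x_1x_2^{e-1}$. In $\R^3$ take
\[
 g_1=1-b^2,\qquad h_1=x_3^2,\qquad h_2=x_3(x_1-x_2).
\]
We claim that a large even $k$ is gap-free if and only if $2e$ divides $k$.
Here $P=\langle x_3\rangle$, and up to scaling the only point of $Z$ with
$x_0=0$ is $p=(0,1,1,0)$. If $k=2ej$, then $1-b^{2j}=g_1\sum_{i<j}b^{2i}$, so
$b^{2j}$ is an element of $B_k$ that does not vanish at $p$.

Now suppose $2e\nmid k$, and let $\lambda\pm v\in M_k$. Add the two
representations and set $x_3=0$. In each term $g_ia^2$, the polynomial $a$ is
then bounded on $\{|b|\leq1/2\}$. Restricting it to the curves
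$t\mapsto(ct^{1-e},t)$, $|c|\leq1/2$, shows that $a\in\R[b]$. So the degree of
each nonzero term is a multiple of $2e$, hence less than $k$. It follows that
$v$, as a form of degree $k$, vanishes at $p$.
\end{example}

We close this section with two lemmas on convex cones. The first is standard
(compare \cite{Schw}) and holds for odd $k$ as well.

\begin{lemma}\label{conic}
The order $k$ is perfect if and only if $M_k$ is closed. It is gap-free if and
only if $\ep+\ol{M_k}\subset M_k$ in $\R[x]_k$ for all $\ep>0$.
\end{lemma}

\begin{proof}
We claim that $f-q\in\ol{M_k}$ if and only if $q\leq f_k^*$. Necessity is
clear. Let $q\leq f_k^*$, and let $L$ be nonnegative on $M_k$. Let $\delta$ be
evaluation at a point of $K$. For $\ep>0$, a positive multiple of $L+\ep\delta$
is feasible for $(\cP_k)$. Hence $(L+\ep\delta)(f-q)\geq0$, and so
$L(f-q)\geq0$. The claim follows by the bipolar theorem. It implies both
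assertions, because $f_k^*<\infty$ and $M_k$ contains the nonnegative constants.
\end{proof}

The second adapts the argument of \cite{PS,Mar03,STW} to subspaces of
multipliers. A product of subspaces means the span of the products.

\begin{lemma}\label{closed}
Let $P$ be admissible and $k$ even. Given subspaces $V_i\subset A_{e_i}$, put
$U_i=V_i\cap(P:G_i)$ and $F=\{\sum G_ia_{i\alpha}^2\mid a_{i\alpha}\in V_i\}$.
If $D$ is a subspace with $\sum_iG_iU_iV_i\subset D\subset P_k$, then $F+D$ is
closed and $(F+D)\cap P=D$. In particular, $M_k+P_k$ is closed.
\end{lemma}

\begin{proof}
By diagonalizing Gram matrices, we may use $\dim V_i$ squares for the index
$i$. The assignment $(a_{i\alpha})\mapsto\sum G_ia_{i\alpha}^2$ induces a
homogeneous quadratic map
\[
 \varphi\colon\prod_i(V_i/U_i)^{\dim V_i}\longrightarrow A_k/D
\]
with image $(F+D)/D$. If $\sum G_ia_{i\alpha}^2\in P$, then each term lies in
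$P$, and $a_{i\alpha}\in U_i$ because $P$ is radical. So
$\varphi^{-1}(P_k/D)=\{0\}$, which gives $(F+D)\cap P=D$. Also $\varphi$ has no
zero on the unit sphere. Hence it is proper, and its image is closed. For the
last assertion take $V_i=A_{e_i}$ and $D=P_k$.
\end{proof}

\section{Admissible ideals and semialgebraic sets}

The central result of this section is Proposition~\ref{localglobal}, which
turns the pointwise conditions (Q1) and (Q2) into the inclusion
$P_k\subset M_k$. Before it, we relate admissibility to the dimension condition
of \cite[Theorem 2.2]{STW} and compute the closure of $M_k$. The special role of
two inequalities is known from \cite{JP}.

\begin{lemma}\label{dimension}
Let $\fp\supset\hI$ be a homogeneous prime other than
$\langle x_0,\ldots,x_n\rangle$. If
$\dim^{\rm top}(\hK\cap\cV(\fp))=\dim\fp$, then $\fp$ is admissible. The
converse holds if $\ell\leq2$ or the inequalities are of product type.
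Consequently $\cI(\hK)$ is admissible, and in these two cases it is contained in
every admissible ideal.
\end{lemma}

\begin{proof}
A semialgebraic set has the same dimension as its Zariski closure
\cite[Section 2.8]{BCR}. So the equality of dimensions means
$\cI(\hK\cap\cV(\fp))=\fp$. This implies admissibility, since each $G_ia^2$ is
nonnegative on $\hK$. It holds for the minimal primes of $\cI(\hK)$, since
$\hK$ meets each component of its Zariski closure in a Zariski dense subset.

Conversely, let $\fp$ be admissible and choose $x_\nu\notin\fp$. Let $\F$ be
the fraction field of the domain $A/(\fp+\langle x_\nu-1\rangle)$, let
$\gamma_i\in\F$ be the image of $G_i$, and let $\Sigma$ be the set of sums of
squares in $\F$. Clearing denominators and homogenizing with $x_\nu$, we see
that a sum $\sum\gamma_ia_{i\alpha}^2$ in $\F$ vanishes only if all its terms
do. In particular $-1\notin\sum_i\gamma_i\Sigma$.

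We claim that $-1$ is not in the preordering generated by the $\gamma_i$. If
$\ell\leq1$, this preordering is $\sum_i\gamma_i\Sigma$. The same holds for
product type, because each $G_iG_{i'}$ is then some $G_{i''}$ times a square. If
$\ell=2$, suppose that $-1=\tau_0+\gamma_2\tau_1$ with
$\tau_0,\tau_1\in T=\Sigma+\gamma_1\Sigma$. Then
$(1+\tau_0)\tau_1+\gamma_2\tau_1^2=0$ and $(1+\tau_0)\tau_1\in T$. Hence
$\gamma_2\tau_1=0$ and $-1\in T$, which is impossible.

Thus $\F$ has an ordering in which all $\gamma_i\geq0$. By the Artin--Lang
theorem \cite[Section 4.1]{BCR}, every form outside $\fp$ is nonzero at some
point of $\cV(\fp)$ where all $G_i\geq0$. Therefore
$\cI(\hK)\subset\cI(\hK\cap\cV(\fp))=\fp$.
\end{proof}

The next lemma is a graded version of \cite[Proposition 2.1.7]{Mar08}.

\begin{lemma}\label{support}
The ideal $\sqrt J$ is the smallest admissible ideal.
\end{lemma}

\begin{proof}
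Let $P$ be admissible and $\pm u\in M_k$. Adding the two representations, we
see that all their terms lie in $P$, so $u\in P$. Thus $\sqrt J\subset P$. In
particular $\sqrt J\subset\cI(\hK)$, so $\langle x_0,\ldots,x_n\rangle$ is not
a minimal prime of $J$. Also $\hI\subset\sqrt J$, because $H_j^2\in J$.

Let $\fp$ be a minimal prime of $J$. Suppose that
$u=\sum G_ia_{i\alpha}^2\in\fp$ has a term $v\notin\fp$. By minimality, there
are a form $w\notin\fp$ and $N\geq1$ with $(uw)^N\in J$. Truncating the series
of $(1-T)^{-1/2}$ gives $\psi,\theta\in\R[T]$ of degree less than $N$ with
$(1-T)\psi^2=1+T^N\theta$. The forms $a=v^N\psi(u/v)$ and
$a'=v^{N+1}\theta(u/v)$ satisfy
\[
 -w^{2N}v^{2N+1}=(w^Na)^2(u-v)+w^{2N}u^Na'.
\]
Let $k'$ be the degree of this identity. The first term on the right lies in
$M_{k'}$ and the second in $J_{k'}$. As $w^{2N}v^{2N+1}\in M_{k'}$, we obtain
$w^{2N}v^{2N+1}\in J\subset\fp$, a contradiction.
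\end{proof}

Baldi and Mourrain \cite{BM} showed that
$\bigcup_k\ol{M_k}=M+\sqrt{M\cap-M}$. We need a formula at a single order.

\begin{lemma}\label{closure}
We have $\ol{M_k}=M_k+(\sqrt J)_k$ for all large even $k$.
\end{lemma}

\begin{proof}
The right side is closed by Lemmas~\ref{closed} and~\ref{support}. Call a form
$u$ \emph{negligible} if $uA_{k-\deg u}\subset\ol{M_k}$ for all large even
$k$. Forms in $J$ are negligible. Suppose that $u^2$ is negligible. For large
even $k$, $a\in A_{k/2-\deg u}$, $b\in A_{k/2}$ and $\ep>0$, we have
\[
 \pm2uab+\ep b^2=\ep^{-1}(ua\pm\ep b)^2-\ep^{-1}u^2a^2\in\ol{M_k}.
\]
Let $\ep\to0$. Since the products $ab$ span $A_{k-\deg u}$, the form $u$ is
negligible. Hence every form in $\sqrt J$ is negligible, and it remains to
apply this to finitely many generators.
\end{proof}

We use Reznick's theorem \cite{Rez}: if a form $a$ is positive on the unit
sphere and $\rho=x_0^2+\cdots+x_n^2$, then $\rho^Na$ is a sum of squares for
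all large $N$. Positivity conditions on $P/\fm_pP$ also appear in the method of
pure states \cite{BSS}. Here a direct gluing argument is enough.

\begin{proposition}\label{localglobal}
If an admissible ideal $P\subset\cI(\hK)$ is qualified, then $P_k\subset M_k$
for all large even $k$.
\end{proposition}

\begin{proof}
\emph{Step 1: points outside $\cV_\C(P)$.} Let $p\neq0$ be such a point, and
choose a form $a\in P$ with $a(p)\neq0$. Evaluation identifies $N_p$ with
$A/\fm_p$, so $a^2\in C(P)$ spans $N_p$. Suppose that $p$ is real. Then
$p\notin\hK$, because $P\subset\cI(\hK)$. Hence one of the elements $\pm H_j$,
$G_ia^2$ of $C(P)$ is negative at $p$, while $a^2$ is positive. Thus (Q1) holds
at all $p\neq0$, and (Q2) at all real $p\neq0$.

Let $P'$ be the ideal generated by $C(P)$. By Nakayama's lemma,
$\cV_\C(P':P)=\emptyset$, so $P'_k=P_k$ for large $k$. For even $k$, the space
$P'_k$ is spanned by elements of $M_k$. We can therefore fix an even $d$ such
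that $P$ is generated by forms $F_\mu$ of degree at most $d$ and $P_d$ is
spanned by $c_1,\ldots,c_r\in M_d$. Put $c=c_1+\cdots+c_r$.

Call $(a_1,\ldots,a_r)\in(A_{2e})^r$ a \emph{relation} if
$-\sum_\nu a_\nu c_\nu\in M_{d+2e}$. Relations of the same degree can be added,
and relations can be multiplied by squares of forms.

\emph{Step 2: a relation that is positive at a given point.} Let $p$ lie on the
real unit sphere, and put $y=\sum_ip_ix_i$, so that $y\equiv1$ modulo $\fm_p$.
By (Q2), $-c$ is congruent modulo $\fm_pP$ to a nonnegative combination of
elements of $C(P)$. Multiply all these forms by powers of $y$ to bring them to
a common even degree. The powers needed for $c$ and for the terms $G_ia^2$ are
even. We obtain
\[
 y^{2e'}c+v=\sum_\mu b_\mu F_\mu,\qquad v\in M_{d+2e'},\quad b_\mu\in\fm_p.
\]
Replace each $x_i$ by $x_i/y$ and multiply by $y^{d+2e}$ with $e$ large:
\[
 y^{2e}c+y^{2e-2e'}v=\sum_\mu\bigl(y^{2e}b_\mu(x_0/y,\ldots,x_n/y)\bigr)
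 \bigl(y^{d-\deg F_\mu}F_\mu\bigr).
\]
In each summand, the first factor is a form of degree $2e$ vanishing at $p$,
and the second is a linear combination of the $c_\nu$. So the right side equals
$\sum_\nu b'_\nu c_\nu$ with $b'_\nu\in A_{2e}$ and $b'_\nu(p)=0$. Then
$a_\nu=y^{2e}-b'_\nu$ defines a relation with $a_\nu(p)=1$ for all $\nu$.

\emph{Step 3: gluing.} By compactness there are finitely many relations
$(a^\tau_\nu)_\nu$ such that the even continuous functions
$\chi_\tau=\max\{0,\min_\nu a^\tau_\nu\}$ have no common zero on the sphere.
Then $\sum_\tau\chi_\tau^2a_\nu^\tau>0$ on the sphere for every $\nu$. By the
Stone--Weierstrass theorem, we can replace the $\chi_\tau$ by forms of even
degree and keep these inequalities. After equalizing degrees by powers of
$\rho$, we obtain one relation $(a_\nu)$, of degree $2e$ say, whose entries are
all positive on the sphere.

By Reznick's theorem, there are $\ep>0$ and $N\geq e$ such that each
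$\rho^{N-e}(a_\nu-\ep\rho^e)$ is a sum of squares. With $k=d+2N$ we get
\[
 -\ep\rho^Nc=-\rho^{N-e}\sum_\nu a_\nu c_\nu
 +\sum_\nu\rho^{N-e}(a_\nu-\ep\rho^e)c_\nu\in M_k.
\]
The form $\rho^N$ has a positive definite diagonal Gram matrix. So for each
$a\in A_N$ there is $\lambda>0$ such that $\lambda\rho^N-a^2$ is a sum of
squares, and then
\[
 -a^2c_\nu=(\lambda\rho^N-a^2)c_\nu+\lambda\rho^N(c-c_\nu)-\lambda\rho^Nc
 \in M_k.
\]
Thus $a^2c_\nu\in J_k$. These forms span $P_k$, so $P_k\subset J_k$. Since $P$
is generated in degrees at most $k$, the same inclusion holds in all higher
degrees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The statements about $\sqrt J$ and $\cI(\hK)$ follow from
Lemmas~\ref{dimension} and~\ref{support}. The implication
(1) $\Rightarrow$ (2) is trivial.

(2) $\Rightarrow$ (3). Put $P=\sqrt J$. By Lemmas~\ref{conic}
and~\ref{closure}, we have $P_k\subset M_k$ for some even $k$ exceeding the
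degrees of a set of generators of $P$. By admissibility, each element of $P_k$
is the sum of an element of $\hI_k$ and of forms $G_ia^2\in C(P)$. Let
$p\in\cV_\C(P)$. Some coordinate of $p$ is nonzero, so $P_k$ spans $N_p$. If
$p$ is real, then $P_k$ maps onto $N_p$. This gives (Q1) and (Q2).

(3) $\Rightarrow$ (1). By Proposition~\ref{localglobal}, $M_k=M_k+P_k$ for
large even $k$. This cone is closed by Lemma~\ref{closed}, so $k$ is perfect by
Lemma~\ref{conic}. Moreover $P_k\subset J_k$ for these $k$. Hence
$P\subset\sqrt J$, and equality holds by Lemma~\ref{support}.
\end{proof}

For the second theorem we need a product rule for bounded forms.

\begin{lemma}\label{product}
Let $k\geq\kappa$ be even, $b\in B_k$ and $\beta\in B_\kappa$. Then
$b\beta^2\in B_{k+2\kappa}$.
\end{lemma}

\begin{proof}
We work in $\R[x]$. Choose $\lambda>0$ with $\lambda\pm b\in M_k$ and
$\lambda\pm\beta\in M_\kappa$. Then
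\begin{equation}\label{square}
 2\lambda(\lambda^2-\beta^2)=(\lambda+\beta)^2(\lambda-\beta)
 +(\lambda-\beta)^2(\lambda+\beta)
\end{equation}
belongs to $M_{3\kappa}\subset M_{k+2\kappa}$. Hence $M_{k+2\kappa}$ contains
$\lambda^3\pm b\beta^2=\lambda(\lambda^2-\beta^2)+\beta^2(\lambda\pm b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap}]
Let $T_k$ be the space of all $u\in A_k$ such that $\ep x_0^k\pm u\in M_k$ for
every $\ep>0$. Then $J_k\subset T_k\subset B_k$. By Lemmas~\ref{conic}
and~\ref{closure}, a large even $k$ is gap-free if and only if
$P_k\subset T_k$. Let $E$ be the set of positive even $k$ for which $B_k$ has
no common zero in $Z$.

(1) We may assume $E\neq\emptyset$. Put $\kappa=\min E$. There are finitely many
residue classes modulo $2\kappa$. So it suffices to fix $\kappa'\in E$ and to
prove $P_k\subset T_k$ for $k=\kappa'+2j\kappa$ with $j$ large. Call a form
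$u\in P$ \emph{small} if $uA_{k-\deg u}\subset T_k$ for all large $k$ in this
progression. Forms in $J$ are small. As in Lemma~\ref{closure}, it is enough to
show that $u\in P$ is small whenever $u^2$ is.

By the Nullstellensatz, for all large $d$ we have
\[
 A_d=(J:P)_d+B_\kappa A_{d-\kappa}=(J:P)_d+B_{\kappa'}A_{d-\kappa'}.
\]
Apply the first equality $j$ times and the second once. For large $j$, this
shows that $uA_{k-\deg u}$ is spanned modulo $J_k$ by forms $uab\beta$, where
\[
 a\in A_{j\kappa-\deg u},\qquad b\in B_{\kappa'},\qquad
 \beta=\beta_1\cdots\beta_j\ \text{ with }\beta_1,\ldots,\beta_j\in B_\kappa.
\]
Since $b=(\lambda x_0^{\kappa'}+b)-\lambda x_0^{\kappa'}$, we may assume that
$b\in M_{\kappa'}$. By Lemma~\ref{product}, applied $j$ times, there is
$\lambda>0$ with $\lambda x_0^k-b\beta^2\in M_k$. For large $j$ we also have
$u^2a^2b\in T_k$, because $u^2$ is small. Hence, for every $\ep>0$,
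\begin{align*}
 \ep(\lambda+1)x_0^k\pm2uab\beta
 ={}&\ep^{-1}b(ua\pm\ep\beta)^2+\ep(\lambda x_0^k-b\beta^2)\\
 &+(\ep x_0^k-\ep^{-1}u^2a^2b)
\end{align*}
belongs to $M_k$. So $uab\beta\in T_k$, and $u$ is small.

(2) The assumption gives $(P:G_i)=P$ for all $i$. By admissibility, every term
$G_ia^2$ in a representation of an element of $J_k$ then has $a\in P$. Thus
$J\subset\hI+P^2$. Let $p\in\cV_\C(P)$ and $\fm=\fm_p$. Some coordinate is a
unit in $A_\fm$, and $\hI_k\subset J_k$ for even $k$, so
\[
 \hI_\fm\subset J_\fm\subset\hI_\fm+\fm P_\fm.
\]
By Nakayama's lemma, $J_\fm=P_\fm$ if and only if $\hI_\fm=P_\fm$. Since
$Z\subset\cV_\C(P)$, this proves the formula for $Z$.

Let $k$ be large, even and gap-free, so that $P_k\subset T_k$. If a sum of
elements of $M_k$ lies in $B_k$, then so does each summand. Together with the
parallelogram identity, this shows that
$V_i=\{a\in A_{e_i}\mid G_ia^2\in B_k\}$ is a subspace. In the notation of
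Lemma~\ref{closed}, it also shows that $M_k\cap B_k\subset F+\hI_k$. Put
$D=\hI_k+\sum_iG_iU_iV_i$. For $u\in P_k$ and $\ep>0$ we have
$\ep x_0^k+u\in M_k\cap B_k\subset F+D$. Lemma~\ref{closed} now gives $u\in D$.

Suppose that $p\in\cV_\C(P)$ is a common zero of $B_k$, and put $\fm=\fm_p$.
Then $G_iV_i\subset\fm$, while $U_i\subset P$. Hence
$P_k\subset D\subset\hI+\fm P$. As $P_k$ generates $P_\fm$, Nakayama's lemma
gives $P_\fm=\hI_\fm$, that is, $p\notin Z$. Thus $k\in E$.

Finally, if $E\neq\emptyset$, then $E+2\kappa\subset E$ by
Lemma~\ref{product}. So $E$ is eventually periodic.
\end{proof}

\begin{remark}
Both theorems concern all objective functions of degree at most $k$, and the
function that exhibits a failure may depend on $k$. We give no bound on how
large $k$ must be. We do not claim the converse of Theorem~\ref{gap}\,(1)
without the assumption in (2).
\end{remark}

\section{Algorithms for deciding or enforcing the duality}

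We first show that finitely many computations decide whether all large even
orders are perfect, provided that $\ell\leq2$ or the inequalities are of
product type. For other systems, a positive answer of the algorithm is still
valid.

\begin{algorithm}
Input: $g_i$ and $h_j$ with real algebraic coefficients.
\begin{enumerate}
\item Compute homogeneous generators $F_1,\ldots,F_r$ of $P=\cI(\hK)$ (see
\cite{STW,SYZ}), their syzygies, and homogeneous generators $a_{i\alpha}$ of
each $(P:G_i)$.
\item Put $P'=\hI+\sum_iG_i(P:G_i)^2$. If $\cV_\C(P':P)\neq\emptyset$, answer no.
\item Decide whether there are a real $p\in\cV_\C(P)$ and a nonzero linear
functional $\xi$ on $N_p$ such that all $\xi(H_j)=0$ and all matrices
$(\xi(G_ia_{i\alpha}a_{i\beta}))_{\alpha,\beta}$ are positive semidefinite. If
so, answer no. Otherwise answer yes.
\end{enumerate}
\end{algorithm}

By polarization, $P'$ and $C(P)$ span the same subspace of each $N_p$, so step
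(2) tests (Q1). Step (3) looks for a nonzero functional that is nonnegative on
$C(P)$, so it tests (Q2). A functional on $N_p$ is a vector
$(\xi(F_\mu))_\mu\in\R^r$ orthogonal to the values of the syzygies at $p$. Once
the $H_j$ and $G_ia_{i\alpha}a_{i\beta}$ are expressed through the $F_\mu$,
step (3) is therefore the emptiness problem for a semialgebraic set.

Next we enforce the duality, for arbitrary constraints. The only information
needed is a number $R$ such that $\|x^*\|^2<R$ for \emph{some} $x^*\in K$. The
set $K$ may be unbounded, and $x^*$ need not be optimal. With two new variables
$s$ and $t$, consider
\begin{align}
 \text{minimize } & f(x)\nonumber\\
 \text{subject to } & g_i(x)+s\geq0,\ i=1,\ldots,\ell;\quad
 s\pm h_j(x)\geq0,\ j=1,\ldots,m;\label{pop2}\\
 & s(R-\|x\|^2)\geq0,\quad s-t\geq0,\quad t-s^2\geq0,\quad -st\geq0.\nonumber
\end{align}
The last three constraints come from Scheiderer's example of a quadratic module
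that defines a single point but has support zero \cite{Sche}; see also
\cite{BM}. The use of signs of initial terms in the proof goes back to Jacobi
and Prestel \cite{JP}. We mark the objects attached to \eqref{pop2} with a
prime.

\begin{theorem}\label{modify}
The feasible region of \eqref{pop2} is $K\times\{(0,0)\}$, and the following
hold.
\begin{enumerate}
\item Every order $k$, even or odd, is perfect for \eqref{pop2}. Moreover,
$(\cP'_k)$ has a feasible point whose moment and localizing matrices are
positive definite.
\item For every $f\in\R[x]$, the common value $q'_k$ of $(\cP'_k)$ and
$(\cD'_k)$ satisfies $\lim_kq'_k=\lim_kq_k^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
The last three constraints give $s\geq t\geq s^2$ and $st\leq0$, so $s=t=0$.
This identifies the feasible region.

(1) Let $g$ range over $1$ and the constraint polynomials of \eqref{pop2}. We
claim that a nonempty sum of terms $ga^2$ with $a\neq0$ is never zero. The
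substitution $x=x^*+s^2z$ embeds $\R[x,s,t]$ in $\R[z][s,t]$. Give $s^it^j$ the
weight $i+j\sqrt2$, and call the term of lowest weight the initial term. The
initial term of each $g$ is a positive constant times one of
\[
 1,\qquad s,\qquad t,\qquad -st.
\]
Hence the initial term of $ga^2$ has the form $(-1)^{ij}c(z)^2s^it^j$ with
$c\neq0$. Such terms cannot cancel one another, which proves the claim.

Let $\Gamma$ be the convex hull of the $ga^2$ of degree at most $k$ in which
$a$ has coefficient norm $1$. Then $\Gamma$ is compact and $0\notin\Gamma$. The
cone $M'_k$ over $\Gamma$ is therefore closed, and $k$ is perfect by
Lemma~\ref{conic}. By separation, there is a linear functional that is positive
on $\Gamma$. After normalization it is the required feasible point.

(2) Setting $s=t=0$ maps $M'$ into $M$, so $\lim q'_k\leq\lim q_k^*$. For the
reverse inequality we use Putinar's theorem \cite{Put}: a finitely generated
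quadratic module that contains a ball constraint contains every polynomial
that is positive on the set it defines.

Let $Q\subset\R[s,t]$ be the quadratic module generated by the last three
constraints. It contains $s-s^2$, $s$ and $t$. It also contains
$1-s=(1-s)^2+(s-s^2)$ and $1-t=(1-s)+(s-t)$. By \eqref{square}, it contains
$2-s^2-t^2$. Hence $\ep-\lambda s\in Q$ for all $\ep,\lambda>0$.

For any $u\in\R[x]$, Putinar's theorem for the ball gives $\lambda>0$ and sums
of squares $\sigma,\sigma'$ with $\lambda-u=\sigma+\sigma'(R-\|x\|^2)$. Thus,
for every $\ep>0$,
\begin{equation}\label{absorb}
 \ep-su=(\ep-\lambda s)+\sigma s+\sigma's(R-\|x\|^2)\in M'.
\end{equation}
Now let $f-q=\sum_i\sigma_ig_i+\sum_jr_jh_j\in M$. Write $r_j=\tau_j-\tau'_j$
with sums of squares $\tau_j,\tau'_j$, and put
$u=\sum_{i\geq1}\sigma_i+\sum_j(\tau_j+\tau'_j)$. Then
\[
 f-q+su=\sigma_0+\sum_{i\geq1}\sigma_i(g_i+s)
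 +\sum_j\bigl(\tau_j(s+h_j)+\tau'_j(s-h_j)\bigr)\in M'.
\]
Adding \eqref{absorb} gives $f-q+\ep\in M'$. Hence
$\lim q'_k\geq\lim q_k^*$.
\end{proof}

\begin{remark}
For \eqref{pop2} we have $J'=0$, although the feasible region has no interior
point. So the ideal $P$ in Theorem~\ref{main}\,(3) cannot always be taken to be
$\cI(\hK)$.
\end{remark}

\begin{remark}
The reformulation preserves the limit of the hierarchy, but it need not
preserve finite convergence. If $m\geq1$, then one of $\pm h_1$ lies outside
$M'$. For this objective function $q'_k<0=q_k^*$ for all $k\geq\deg h_1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BM} L.~Baldi and B.~Mourrain, Exact moment representation in polynomial
optimization, J. Symbolic Comput. 129 (2025); arXiv:2012.14652.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{BSS} S.~Burgdorf, C.~Scheiderer and M.~Schweighofer, Pure states,
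nonnegative polynomials and sums of squares, Comment. Math. Helv. 87 (2012),
113--140.

\bibitem{HMS} S.~Halaseh, V.~Magron and M.~Skomra, Duality attainment and strict
feasibility of the generalized moment problem and its relaxations,
arXiv:2604.15072.

\bibitem{HIM} D.~Henrion, A.~Ibrahim and V.~Magron, Exact certification for conic
optimization over quadratic modules: partitions of unity and recession
directions, arXiv:2611.06315.

\bibitem{JP} T.~Jacobi and A.~Prestel, Distinguished representations of strictly
positive polynomials, J. Reine Angew. Math. 532 (2001), 223--235.

\bibitem{JH} C.~Josz and D.~Henrion, Strong duality in Lasserre's hierarchy for
polynomial optimization, Optim. Lett. 10 (2016), 3--10.

\bibitem{Las} J.~B.~Lasserre, Global optimization with polynomials and the
problem of moments, SIAM J. Optim. 11 (2001), 796--817.

\bibitem{Mar03} M.~Marshall, Optimization of polynomial functions, Canad. Math.
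Bull. 46 (2003), 575--587.

\bibitem{Mar08} M.~Marshall, \emph{Positive Polynomials and Sums of Squares},
Amer. Math. Soc., 2008.

\bibitem{Pat} G.~Pataki, Bad semidefinite programs: they all look the same, SIAM
J. Optim. 27 (2017), 146--172.

\bibitem{PS} V.~Powers and C.~Scheiderer, The moment problem for non-compact
semialgebraic sets, Adv. Geom. 1 (2001), 71--88.

\bibitem{Put} M.~Putinar, Positive polynomials on compact semi-algebraic sets,
Indiana Univ. Math. J. 42 (1993), 969--984.

\bibitem{Rez} B.~Reznick, Uniform denominators in Hilbert's seventeenth problem,
Math. Z. 220 (1995), 75--97.

\bibitem{SYZ} M.~Safey El Din, Z.-H.~Yang and L.~Zhi, Computing real radicals and
$S$-radicals of polynomial systems, J. Symbolic Comput. 102 (2021), 259--278.

\bibitem{Sche} C.~Scheiderer, Distinguished representations of non-negative
polynomials, J. Algebra 289 (2005), 558--573.

\bibitem{Schw} M.~Schweighofer, Optimization of polynomials on compact
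semialgebraic sets, SIAM J. Optim. 15 (2005), 805--825.

\bibitem{STW} Y.~Sekiguchi, T.~Takenawa and H.~Waki, Real ideal and the duality
of semidefinite programming for polynomial optimization, arXiv:0901.2998.

\end{thebibliography}

\end{document}
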